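# The Minimax Cost of Gradient Evaluation through a Poisson Simulator with a Lipschitz Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein training of a doubly stochastic arrival simulator requires the gradient of $\mathbb Ef(X)$ with respect to the means of $p$ independent Poisson counts $X$. Zheng, Zheng and Zhu use a biased approximation and ask whether an efficient unbiased estimator exists. We answer this question in the worst case over 1-Lipschitz piecewise affine discriminators $f$ of unrestricted size, accessed through their values and gradients. Let the counts have common mean $\lambda\ge1$, let $p$ be large, and allow $q$ adaptive queries, where $2\le q\le\exp(cp^{1/3})$. The smallest variance of an unbiased estimator is then of order
$$\frac{1+p^{4/3}\lambda^{-2/3}}{q}.$$
It is attained by averaging copies of an estimator that uses two forward passes and one backward pass. We also determine the minimax mean squared error when bias is allowed. Both results are sharp up to absolute constants. For $\lambda\le p^2$, unbiased estimators that query only integer vectors have optimal variance $(p+p^{3/2}\lambda^{-1/2})/q$, up to a factor $\log(pq)$.

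## 1. Introduction

Simulation studies of service systems need arrival models in which the rates are random and dependent across the day. The DS-WGAN framework of Zheng, Zheng and Zhu (2020) divides a day into $p$ intervals. A neural network generates a vector of rates, a Poisson simulator turns the rates into counts, and a 1-Lipschitz discriminator compares these counts with data. Training requires derivatives to pass through the Poisson simulator, whose sample paths are piecewise constant in the rates.

Section 5 of that work replaces the derivative of a count $X$ with respect to its mean $\lambda$ by
$$1+\frac{X-\lambda}{2\lambda}.\tag{1}$$
The resulting gradient is biased, and the authors leave open whether an unbiased one can be integrated efficiently into training. Unbiasedness alone is easy to obtain by the likelihood ratio method. The issue is variance. If the noise were additive and Gaussian, one backward pass would give an unbiased gradient with respect to the mean, with variance at most one in every dimension. We determine how close to this benchmark any method can come for Poisson noise.

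Our contributions are the following. The lower bounds concern large $p$, equal rates $\lambda\ge1$, budgets up to $\exp(cp^{1/3})$, and the worst case over Lipschitz discriminators accessed by forward and backward passes.

First, we give an unbiased two-query estimator with variance $O(1+p^{4/3}\lambda^{-2/3})$. We prove that averaging it is optimal among all unbiased estimators, including those with adaptive queries and random stopping. Bounded variance at bounded cost is therefore possible exactly when $\lambda\gtrsim p^2$.

Second, we find the minimax mean squared error over all estimators. It shows how much can be gained by accepting bias, as (1) does.

Third, we show that the optimal order requires evaluating the discriminator at non-integer points. At $\lambda=1$, restricting queries to integer vectors raises the exponent of $p$ from $4/3$ to $3/2$.

Gradient estimation for discrete variables has a large literature. Classical unbiased methods use likelihood ratios (Glynn 1990) or coordinatewise differences (see Cong et al. 2019). Tucker et al. (2017) combine a continuous relaxation with a likelihood ratio correction. Andriyash et al. (2018) propose a relaxation of binary variables in which each coordinate becomes fractional only with some probability. Our estimator adapts these last two ideas to Poisson counts. Ibrahim et al. (2026) and He and Wu (2026) develop relaxations for Poisson variables, and Kunes et al. (2022) compare variances of particular estimators for binary variables. Duchi et al. (2015) prove oracle lower bounds for optimization when gradients are unavailable. To our knowledge, the optimal error for a discrete sampling layer when gradients *are* available was not known. The lower bound is the main contribution here.

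Its proof borrows two ideas. The hard discriminator is a thresholded maximum of many random additive functions, in the spirit of Talagrand (1996) and Nazarov (2003). Belovs and Blais (2016) used Talagrand's functions for query lower bounds in property testing. To control adaptive queries, we view them as a communication protocol and apply the Fisher information method of Barnes, Han and Özgür (2020).

## 2. Model Setup

Let $X=(X_1,\dots,X_p)$ have independent Poisson coordinates with means $\Lambda_i>0$. All norms are Euclidean. Let $\mathcal F$ be the class of 1-Lipschitz functions $f:\mathbb R^p\to\mathbb R$ that are piecewise affine, with finitely many polyhedral pieces in each bounded set. This class contains every 1-Lipschitz ReLU network. Conversely, each member agrees with a ReLU network on any given bounded box (Arora et al. 2018).

The quantity to be estimated is $G(f)=\nabla_\Lambda\mathbb Ef(X)$. With $S_i=(X_i-\Lambda_i)/\Lambda_i$, differentiation of the Poisson probabilities gives
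$$G_i(f)=\mathbb E[f(X)S_i]=\mathbb E[f(X+e_i)-f(X)].\tag{2}$$
In DS-WGAN, $\Lambda$ is the output of the generator, and $G(f)$ is the vector that should be propagated back into it.

A *query* at $x\in\mathbb R^p$ returns $f(x)$ and a vector $\nabla f(x)$. This vector is the gradient wherever $f$ is differentiable. Elsewhere it is the gradient of one of the pieces meeting at $x$. An *oracle* for $f$ is any measurable choice of this kind. In particular, $\|\nabla f(x)\|\le1$.

An *estimator* knows $\Lambda$, makes queries, and outputs $\widehat G\in\mathbb R^p$. It may randomize, choose queries adaptively, and perform unlimited computation. It has *cost* at most $q$ if its expected number of queries is at most $q$ for every $f\in\mathcal F$ and every oracle. It is *unbiased* if $\mathbb E\widehat G=G(f)$ in all these cases.

For $\Lambda=(\lambda,\dots,\lambda)$, define
$$R(p,\lambda,q)=\inf_{\text{cost}\le q}\ \sup_{f\in\mathcal F,\ \text{oracle}}\mathbb E\|\widehat G-G(f)\|^2 .$$
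Let $V(p,\lambda,q)$ be the same infimum over unbiased estimators. Let $V_{\mathbb Z}(p,\lambda,q)$ be the infimum over unbiased estimators whose queries all lie in $\mathbb Z^p$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3. An Unbiased Gradient Estimator

The estimator moves a random fraction $t\in(0,1]$ of the counts off the integers and backpropagates through those coordinates.

**Algorithm 1.**

1. Draw $X$. Independently draw $B_i\sim\mathrm{Bernoulli}(t)$ and $U_i\sim\mathrm{Uniform}(0,1)$ for $i=1,\dots,p$.
2. Set $Y_i=X_i+B_iU_i$. Evaluate $f(X)$, $f(Y)$ and $\nabla f(Y)$.
3. Return
$$\widehat G_i=B_i\Big(\frac1t+(1-U_i)S_i\Big)\partial_if(Y)+\big(f(X)-f(Y)\big)S_i.\tag{3}$$

**Proposition 1.** *Let $\Lambda\in(0,\infty)^p$ and $H=\sum_i1/\Lambda_i$. Algorithm 1 is unbiased, and for every $f\in\mathcal F$,*
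$$\mathbb E\|\widehat G\|^2\le3t^{-2}+6tpH.$$
*For $t=\min\{1,(pH)^{-1/3}\}$, this is at most $9\max\{1,(pH)^{2/3}\}$.*

When $t=1$, the weight on $\partial_if$ in (3) has average $1+S_i/2$ over $U_i$, which is exactly (1). The important difference is where the gradient is evaluated.

To see this, let $f(x)=s(x_1)/2$, where $s=k$ on $[k-\frac14,k+\frac14]$ for each integer $k$ and $s$ is affine in between. Then $f\in\mathcal F$ and $G(f)=e_1/2$. Since $\nabla f(X)=0$, backpropagation with (1) returns zero, however large the rates are.

## 4. Minimax Theory of Gradient Evaluation

### 4.1. Assumptions and Theorem Statement

The absolute constants $p_0$ and $c_0>0$ below are fixed in the proof.

**Assumption 1.** *The parameters satisfy $p\ge p_0$, $\lambda\ge1$ and $2\le q\le\exp(c_0p^{1/3})$.*

**Theorem 1.** *Under Assumption 1,*
$$V(p,\lambda,q)\asymp\frac{1+(p^2/\lambda)^{2/3}}q,\tag{4}$$
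*and*
$$R(p,\lambda,q)\asymp\frac1q+\min\left\{\Big(\frac p\lambda\Big)^{1/2},\ \Big(\frac p\lambda\Big)^{2/3}\frac1{q^{1/3}},\ \Big(\frac{p^2}\lambda\Big)^{2/3}\frac1q\right\}.\tag{5}$$

**Theorem 2.** *Under Assumption 1, if also $\lambda\le p^2$, then*
$$c\,\frac{p+p^{3/2}\lambda^{-1/2}}{q\log(pq)}\le V_{\mathbb Z}(p,\lambda,q)\le C\,\frac{p+p^{3/2}\lambda^{-1/2}}{q}.$$

### 4.2. Implications

Theorem 1 identifies two thresholds for the traffic per interval. An unbiased estimator with bounded cost and bounded variance exists exactly when $\lambda\gtrsim p^2$. If bias is allowed, a number of queries independent of $p$ achieves each fixed accuracy exactly when $\lambda\gtrsim p$. For $q\ge p$, the third term is the minimum in (5), so bias improves the error by at most a constant factor.

Theorem 2 covers likelihood ratios with any baselines obtained from integer queries, as well as coordinatewise differences and antithetic sampling. It also covers methods that use gradients at integer points.

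The exponent $4/3$ comes from the following balance. A 1-Lipschitz function can change by about $m^{-1/2}$ along every coordinate of the lattice, provided its range is about $\sqrt m$. We construct such a function so that one query exposes at most $m$ of these slopes. To keep it varying on typical Poisson vectors, we take a maximum over $e^{\Theta(K)}$ random patterns, where $K=p\lambda/m^2$. A query then reveals $O(m+K)$ bits, which forces variance of order $p^2/(m(m+K))$ per query. The best choice is $m\asymp K\asymp(p\lambda)^{1/3}$.

**Remark 1.** The discriminators used for (4) involve exponentially many patterns. The lower bounds do not exclude better performance for small or smoother networks, or for methods that inspect network weights. They also do not apply if the training objective is changed, for example by perturbing both real and simulated counts.

## 5. Conclusion

Within the range of Assumption 1, we have determined the worst-case cost of differentiating through a Poisson simulator with value and gradient access to a Lipschitz discriminator. The bias in DS-WGAN's gradient can be removed with one additional forward pass. The resulting variance bound cannot be improved by more than a constant in this model. A natural next question is how the answer depends on the size of the discriminator.

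# Appendix

We use three standard inequalities.

- **Efron–Stein.** Let $h$ be a square-integrable function of independent variables. Then $\operatorname{Var}h\le\sum_j\mathbb E\operatorname{Var}_jh\le\sum_j\mathbb E(h-h_j)^2$. Here $\operatorname{Var}_j$ is variance in the $j$th variable, and $h_j$ is any function of the other variables.
- **Poisson Poincaré.** If $X_1\sim\mathrm{Poisson}(\lambda)$, then $\operatorname{Var}\varphi(X_1)\le\lambda\mathbb E(\varphi(X_1+1)-\varphi(X_1))^2$.
- **Berry–Esseen.** Suppose a sum of independent variables has variance $\sigma^2$, and each summand lies within $a$ of its mean. Its distribution function is then uniformly within $Ca/\sigma$ of the normal one with the same mean and variance.

## EC.1. Proof of the Upper Bounds

### EC.1.1. Proof of Proposition 1

Fix $i$ and condition on $(Y_l)_{l\ne i}$. Let $\varphi$ be $f$ as a function of its $i$th coordinate. The corresponding line meets each closed piece of $f$ in an interval, possibly degenerate or empty. Away from the countably many endpoints, every piece containing a point $y$ of the line has $i$th partial derivative $\varphi'(y)$. Hence $\partial_if(Y)=\varphi'(Y_i)$ almost surely on $\{B_i=1\}$.

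By (2),
$$\mathbb E[\varphi(X_i)S_i]=\mathbb E\varphi'(X_i+U_i)=t^{-1}\mathbb E[B_i\varphi'(Y_i)].$$
Also $\mathbb E\varphi(k+U_i)-\varphi(k)=\int_0^1(1-u)\varphi'(k+u)\,du$, so
$$\mathbb E[(\varphi(Y_i)-\varphi(X_i))S_i]=\mathbb E[B_i(1-U_i)S_i\varphi'(Y_i)].$$
Adding these identities shows that the first term of (3) has mean $\mathbb E[f(Y)S_i]$. Therefore $\mathbb E\widehat G_i=\mathbb E[f(X)S_i]=G_i(f)$.

Since $\|\nabla f\|\le1$ and $|f(X)-f(Y)|\le\|B\|$,
$$\|\widehat G\|\le t^{-1}+\Big(\sum_iB_iS_i^2\Big)^{1/2}+\|B\|\,\|S\|.$$
The last two terms have second moments $tH$ and $tpH$. This proves the bound. ∎

Averaging $\lfloor q/2\rfloor$ copies, with $H=p/\lambda$, gives the upper bound in (4). It also gives the upper bound corresponding to the third term of (5).

### EC.1.2. A Biased Estimator

From now on all rates equal $\lambda\ge1$. Let $\widetilde G_i=B_i\partial_if(Y)/t$, so that $\|\widetilde G\|\le1/t$. By Proposition 1,
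$$G_i(f)-\mathbb E\widetilde G_i=\mathbb E[B_i(1-U_i)S_i\partial_if(Y)]+\mathbb E[(f(X)-f(Y))S_i].$$
The first vector on the right has squared norm at most $tp/\lambda$ by Jensen's inequality. So does the second, by Bessel's inequality for the orthonormal variables $\sqrt\lambda S_i$.

An average of $\lfloor q\rfloor$ copies thus has mean squared error at most $2/(qt^2)+4tp/\lambda$. Taking $t=\min\{1,(\lambda/(pq))^{1/3}\}$ gives
$$R\le C\big(q^{-1}+(p/\lambda)^{2/3}q^{-1/3}\big).$$

### EC.1.3. The Zero and Likelihood Ratio Estimators

With $\varphi$ as above, both $\operatorname{Var}\varphi(X_i)$ and $\mathbb E(\varphi(Y_i)-\varphi(X_i))^2$ are at most $\lambda\mathbb E\varphi'(X_i+U_i)^2$. This follows from the Poincaré and Cauchy–Schwarz inequalities. Hence
$$\operatorname{Var}\varphi(Y_i)\le(4\lambda/t)\,\mathbb E[B_i\varphi'(Y_i)^2].$$
Efron–Stein gives $\operatorname{Var}f(Y)\le4\lambda/t$, and so $\operatorname{Var}f(X)\le8\lambda/t+2tp$. With $t=\min\{1,\sqrt{\lambda/p}\}$,
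$$\operatorname{Var}f(X)\le10\big(\lambda+\sqrt{p\lambda}\big).\tag{6}$$

Bessel's inequality now gives $\|G(f)\|^2\le10(1+\sqrt{p/\lambda})$. For $p\ge\lambda$, the zero estimator therefore attains the first term of the minimum in (5). For $p<\lambda$, that term exceeds the second. This completes the upper bound in (5).

For Theorem 2, use the unbiased estimator $(f(X)-f(X'))S$, where $X'$ is an independent copy of $X$. Replacing $X_i$ by a further independent copy $X_i''$ changes $f(X)$ by at most $|X_i-X_i''|$ and makes it independent of $S_i$. Consequently
$$\mathbb E[(f(X)-f(X'))^2S_i^2]\le\frac{4\operatorname{Var}f(X)}\lambda+2\mathbb E[(X_i-X_i'')^2S_i^2]\le C\big(1+\sqrt{p/\lambda}\big).$$
Here we used (6) and $\mathbb E(X_i-\lambda)^4\le4\lambda^2$. Summing over $i$ and averaging $\lfloor q/2\rfloor$ copies proves the upper bound. ∎

## EC.2. Main Proof of the Lower Bounds

Let $\delta_0\le1/20$ be a sufficiently small absolute constant and $K_0\ge4$ a sufficiently large one. The constants in Lemmas 1–4 remain valid if $K_0$ is increased. Fix $K\in[K_0,\delta_0^2p]$ and set
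$$\delta=\sqrt{K/p},\qquad M=\frac{\sqrt\lambda}\delta=\sqrt{\frac{p\lambda}K},\qquad m=\min\{p,\lceil M\rceil\}.$$
Note that $\delta\le\delta_0$ and $M\ge20$.

### EC.2.1. Construction of the Discriminators

**A bounded score.** Let $u(k)$ be $(k-\lambda)/\sqrt\lambda$ clipped to $[-1,1]$. Let $u_+$ and $u_-$ be its positive and negative parts, and put $\alpha_\pm=\mathbb Eu_\pm(X_1)$. For $k\in\mathbb Z$, define
$$b(k)=\delta\big(\alpha_-u_+(k)-\alpha_+u_-(k)\big).$$
Then $b(k)$ has the sign of $k-\lambda$, and
$$\mathbb Eb(X_1)=0,\quad |b(k)|\le\min\Big\{\delta,\frac{|k-\lambda|}M\Big\},\quad|b(k+1)-b(k)|\le\frac1M,\quad\mathbb Eb(X_1)^2\ge c\delta^2.\tag{7}$$

Only the last property needs an argument. The variable $\zeta=(X_1-\lambda)/\sqrt\lambda$ has mean zero, variance one and fourth moment at most four. Hölder's inequality gives $\mathbb E\zeta_+=\mathbb E\zeta_-\ge1/4$. Since $z\le8\min\{z,1\}+z^2/8$ for $z\ge0$, we get $\alpha_\pm\ge1/64$. Finally, $\mathbb E|b(X_1)|=2\delta\alpha_+\alpha_-$.

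**Random patterns.** For $\xi\in\{-1,1\}^p$ and $x\in\mathbb Z^p$, let
$$L(\xi,x)=\sum_{i=1}^p\log\big(1+\xi_ib(x_i)\big).$$
By (7), $\mathbb Ee^{L(\xi,X)}=1$ for every fixed $\xi$. Put
$$\mu_0(z)=\tfrac12\log(1-z^2)+z\operatorname{artanh}z,\qquad\tau=p\,\mathbb E\mu_0(b(X_1)),\qquad N=\lceil\sqrt K e^\tau\rceil.$$
Since $z^2/2\le\mu_0(z)\le z^2$, we have $cK\le\tau\le K$ and $\log N\le CK$.

Let $\Theta=[-K^{-1/2},K^{-1/2}]^p$. For $\theta\in\Theta$, let $P_\theta$ be the law of a pattern with independent coordinates of means $\theta_i$. The following estimate is proved in Section EC.3.

**Lemma 1.** *For every $\theta\in\Theta$ there is a set $\Gamma_\theta\subset\mathbb Z^p$ with $\mathbb P(X\in\Gamma_\theta)\ge1/2$ such that, for $x\in\Gamma_\theta$,*
$$\sum_ib(x_i)^2\ge cK,\qquad P_\theta\big(L(\xi,x)-\tau\in[\tfrac13,\tfrac23]\big)\ge\frac cN,\qquad P_\theta\big(L(\xi,x)\ge\tau-1\big)\le\frac CN.$$

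**Extension to $\mathbb R^p$.** We round the summands of $L$, so that one exact function value cannot encode a whole pattern. Let $\eta=1/(100pM)$. For $e\in\{-1,1\}$ and $k\in\mathbb Z$, set
$$a(e,k)=\eta\big\lfloor\eta^{-1}\log(1+eb(k))\big\rfloor.$$
Extend $a(e,\cdot)$ to be constant on each $[k-\frac14,k+\frac14]$ and affine on the *gaps* between these intervals. Its increments between consecutive integers are at most $2/M+\eta$ in absolute value, so it is $5/M$-Lipschitz. Define $A(\xi,x)=\sum_ia(\xi_i,x_i)$. Then
$$L(\xi,x)-\tfrac1{100}\le A(\xi,x)\le L(\xi,x)\qquad(x\in\mathbb Z^p).\tag{8}$$

If $m=p$, let $\chi\equiv1$. Otherwise let
$$\chi(x)=1-\frac4m\max_{|I|=m}\sum_{i\in I}\operatorname{dist}(x_i,\mathbb Z).$$
In both cases $\chi=1$ on $\mathbb Z^p$, and at most $m$ coordinates lie in gaps wherever $\chi>0$. When $m<p$ we have $m\ge M$, so the Lipschitz constant of $\chi$ is at most $4/\sqrt m\le4\sqrt m/M$.

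For a list of patterns $\Xi=(\xi^1,\dots,\xi^N)$, define
$$F_\Xi(x)=\max\Big\{0,\ \min\big\{\chi(x),\ \max_{j\le N}A(\xi^j,x)-\tau\big\}\Big\},\qquad f_\Xi=\frac M{5\sqrt m}F_\Xi.$$
The function $F_\Xi$ is continuous and piecewise affine. Almost everywhere, its gradient is zero, or is $\nabla\chi$, or is some $\nabla A(\xi^j,\cdot)$ at a point where $\chi>0$. In the last case it has at most $m$ nonzero entries, each bounded by $5/M$. Thus $f_\Xi\in\mathcal F$.

From now on, the patterns are independent with law $P_\theta$, and $\mathbb E_\theta$ denotes the corresponding expectation.

### EC.2.2. Dependence of the Gradient on the Parameter

Let $\psi(\theta)=\mathbb E_\theta G(f_\Xi)$. This is a polynomial map.

**Lemma 2.** *For all $\theta\in\Theta$,*
$$\operatorname{div}\psi(\theta)\ge\frac{cp}{\sqrt m},\qquad\mathbb E_\theta\|G(f_\Xi)-\psi(\theta)\|^2\le\frac{Cp}me^{-cK}.$$

*Proof.* For $x\in\mathbb Z^p$, let $D_{ji}(x)$ be half the difference between $F_\Xi(x)$ with $\xi^j_i=1$ and with $\xi_i^j=-1$. Then $\partial_{\theta_i}\mathbb E_\theta F_\Xi(x)=\sum_j\mathbb E_\theta D_{ji}(x)$. By (2),
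$$\operatorname{div}\psi(\theta)=\frac M{5\lambda\sqrt m}\sum_x\mathbb P(X=x)\sum_{j=1}^N\mathbb E_\theta\sum_{i=1}^p(x_i-\lambda)D_{ji}(x).\tag{9}$$
The value $F_\Xi(x)$ is nondecreasing in $A(\xi^j,x)$. Moreover, $a(1,k)-a(-1,k)$ is zero or has the sign of $k-\lambda$. Every product $(x_i-\lambda)D_{ji}(x)$ is therefore nonnegative, and we may restrict (9) to convenient events.

Fix $x\in\Gamma_\theta$. Let $E_j$ be the event that $L(\xi^j,x)-\tau\in[\frac13,\frac23]$ and $L(\xi^l,x)<\tau-1$ for every $l\ne j$. By Lemma 1, for large $K_0$, the probabilities of the $E_j$ sum to at least $c(1-C/N)^{N-1}\ge c$.

Flipping one sign changes $A(\xi^j,x)$ by at most $3\delta+\eta<1/4$. On $E_j$, (8) thus shows that $F_\Xi(x)=A(\xi^j,x)-\tau$ both before and after the flip. Hence $|D_{ji}(x)|\ge|b(x_i)|-\eta$. By (7) and Lemma 1,
$$\sum_i(x_i-\lambda)D_{ji}(x)\ge M\Big(\sum_ib(x_i)^2-p\delta\eta\Big)\ge cMK\qquad\text{on }E_j.$$
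Substituting in (9) and using $M^2K=p\lambda$ proves the first claim.

For the second, let $F_{-j}$ be defined with the $j$th pattern omitted. The unit lattice increments of both $F_\Xi$ and $F_{-j}$ are bounded by $3/M$. Their increments from $x$ to $x+e_i$ coincide unless $A(\xi^j,\cdot)>\tau$ at one of the two endpoints. By (8), this requires $L(\xi^j,x)>\tau-1$.

For every fixed $\xi^j$, Markov's inequality gives $\mathbb P(L(\xi^j,X)>\tau-1)\le e^{1-\tau}$. The second formula in (2) therefore yields
$$|G_i(F_\Xi)-G_i(F_{-j})|\le6e^{1-\tau}/M.$$
Apply Efron–Stein to the $N$ patterns, sum over $i$, and rescale. The resulting bound is $C(p/m)Ne^{-2\tau}\le C(p/m)e^{-cK}$. ∎

### EC.2.3. Information Revealed by the Queries

Call a set of lists $\Xi$ a *rectangle* if it has the form $T_1\times\dots\times T_N$ with $T_j\subset\{-1,1\}^p$. We treat two settings together:

- For unrestricted queries, put $\ell=m+K$.
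- For integer queries with $\lambda\le p^2$, put $\ell=K+\log p$.

**Lemma 3.** *The functions $f_\Xi$ have oracles with the following property. For each permitted query $x$, the set of all lists can be partitioned into at most $e^{C\ell}$ rectangles, on each of which the answer at $x$ is constant.*

*Proof.* Start with the cubes of the grid $\frac14\mathbb Z^p$. Since there are finitely many patterns and lists, we can subdivide each cube into finitely many polyhedral cells with two properties:

- The functions $\chi$, $A(\xi,\cdot)$ and $F_\Xi$ are affine on each cell, for all $\xi$ and $\Xi$.
- The function $\chi$ and all differences $A(\xi,\cdot)-A(\xi',\cdot)$ have constant sign, possibly zero, in the interior of each cell.

Enumerate the cells. At $x$, let the oracle use the first cell $O$ containing $x$. This choice does not depend on $\Xi$.

If $\chi\le0$ on $O$, the answer is always zero. Otherwise, the set $I$ of coordinates lying in gaps on the interior of $O$ has size at most $m$. The restriction of $A(\xi,\cdot)$ to $O$ is determined by $(\xi_i)_{i\in I}$ and the sum of the remaining terms. That sum belongs to $\eta\mathbb Z\cap[-p,p]$. The set $\mathcal A$ of possible restrictions therefore satisfies
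$$|\mathcal A|\le\min\big\{2^p,\ 2^{|I|}(200p^2M+1)\big\}.$$

By construction, $\mathcal A$ is totally ordered on the interior of $O$. Write $A_l$ for the restriction of $A(\xi^l,\cdot)$. For $j\le N$ and $\alpha\in\mathcal A$, consider
$$\{\Xi:\ A_l<\alpha\text{ for }l<j,\quad A_j=\alpha,\quad A_l\le\alpha\text{ for }l>j\}.$$
These sets are rectangles and partition the lists. Each determines $F_\Xi$ on $O$, and hence the answer.

It remains to bound $\log(N|\mathcal A|)$. We know that $\log N\le CK$. If $m=p$, then $\log|\mathcal A|\le m$. If $m<p$, then $M\le m<p$ and $m^2K\ge p$, so
$$\log|\mathcal A|\le m+C\log p\le C(m+K).$$
For an integer query, $I$ is empty. If also $\lambda\le p^2$, then $\log|\mathcal A|\le C\log p$. ∎

Fix an estimator of cost at most $q$ and run it with these oracles. Condition on its random seed. There are finitely many lists, so for almost every seed it stops on all of them. Let the *transcript* $T$ record, for each query, the rectangle of Lemma 3 that contains $\Xi$. The seed and $T$ determine the output. Write $P_\theta(T)$ for the probability of the transcript given the seed.

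The next lemma is a version of the bound of Barnes, Han and Özgür (2020) for interactive protocols. We include a proof because our budget is on the expected total length.

**Lemma 4.** *For every $\theta\in\Theta$, averaging also over the seed,*
$$\mathbb E_\theta\|\nabla_\theta\log P_\theta(T)\|^2\le Cq\ell.$$

*Proof.* Fix the seed. The lists producing a given transcript form an intersection of rectangles, which is a rectangle $T_1\times\dots\times T_N$. The patterns are therefore independent conditionally on $T$.

The score $s(\xi)=\nabla_\theta\log P_\theta(\xi)$ has coordinates $\xi_i/(1+\theta_i\xi_i)$. They are independent, centered and bounded by two. Put $v_j=\mathbb E_\theta[s(\xi^j)\mid T]$, so that $\nabla_\theta\log P_\theta(T)=\sum_jv_j$. For $j\ne l$, conditional independence gives
$$\mathbb E_\theta\langle v_j,v_l\rangle=\mathbb E_\theta\langle s(\xi^j),s(\xi^l)\rangle=0.$$

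For a fixed transcript and any $w\in\mathbb R^p$, Jensen's inequality and Hoeffding's lemma give
$$P_\theta(T_j)\,e^{\langle w,v_j\rangle}\le\mathbb E_\theta e^{\langle w,s(\xi)\rangle}\le e^{2\|w\|^2}.$$
Taking $w=v_j/4$ yields $\|v_j\|^2\le8\log(1/P_\theta(T_j))$. Therefore
$$\mathbb E_\theta\Big\|\sum_jv_j\Big\|^2\le8\,\mathbb E_\theta\log\frac1{P_\theta(T)}.$$

The transcripts are the leaves of a tree with branching at most $e^{C\ell}$. If $|T|$ denotes the number of queries, then $\sum_Te^{-C\ell|T|}\le1$. By Jensen's inequality, the entropy $\mathbb E_\theta\log(1/P_\theta(T))$ is at most $C\ell\,\mathbb E_\theta|T|$. Averaging over the seed finishes the proof. ∎

### EC.2.4. Decomposition of Error

We follow the van Trees argument (Gill and Levit 1995). We may assume that the estimator has finite worst-case error. Draw $\theta$ from the density
$$\nu(\theta)=\prod_{i=1}^p\sqrt K\cos^2\big(\pi\sqrt K\theta_i/2\big)\qquad(\theta\in\Theta).$$
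It vanishes on the boundary of $\Theta$ and satisfies $\mathbb E\|\nabla\log\nu(\theta)\|^2=\pi^2pK$.

Let $W=\nabla_\theta\log(\nu(\theta)P_\theta(T))$. The transcript score is centered given $\theta$, so Lemma 4 gives $\mathbb E\|W\|^2\le C(pK+q\ell)$. For a fixed seed and transcript, $\widehat G$ does not depend on $\theta$. Integration by parts therefore gives
$$\mathbb E\langle\widehat G-\psi(\theta),W\rangle=\mathbb E\operatorname{div}\psi(\theta).$$
By Cauchy–Schwarz and Lemma 2,
$$\mathbb E\|\widehat G-\psi(\theta)\|^2\ge\frac{cp^2}{m(pK+q\ell)}.$$

Now use
$$\|\widehat G-G(f_\Xi)\|^2\ge\tfrac12\|\widehat G-\psi(\theta)\|^2-\|G(f_\Xi)-\psi(\theta)\|^2$$
and the second part of Lemma 2. We obtain
$$\mathbb E\|\widehat G-G(f_\Xi)\|^2\ge\frac pm\Big(\frac c{K+q\ell/p}-Ce^{-cK}\Big).$$
For a sufficiently small absolute constant $c_1\in(0,1]$ and large $K_0$, the negative term is at most half the positive term whenever $q\ell/p\le e^{c_1K}$. This proves the following.

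**Proposition 2.** *Suppose $K_0\le K\le\delta_0^2p$ and $q\ell/p\le e^{c_1K}$. In either setting of Section EC.2.3, every estimator of cost at most $q$ has worst-case mean squared error at least*
$$\frac{cp^2}{m(pK+q\ell)}.$$

### EC.2.5. Summarizing and Balancing

Increase $K_0$ so that $3K\le e^{c_1K/2}$ for all $K\ge K_0$. Take $p_0$ sufficiently large, with $p_0\ge K_0^3$. We first prove the lower bound in (5) for $2\le q\le\exp(c_1p^{1/3}/2)$.

**The term $1/q$.** Choose $K=K_0+c_1^{-1}\log(2q)$, which is at most $\delta_0^2p$. Since $m\le p$ and $\ell\le2p$, Proposition 2 applies and gives
$$R\ge\frac c{K+2q}\ge\frac cq.$$

**The minimum in (5).** Put
$$r=\min\{q,p\},\qquad\kappa=(\lambda r^2/p)^{1/3},\qquad K=\max\{K_0,\kappa\}.$$
If $\kappa>\delta_0^2p$, then $\lambda>\delta_0^6p^2$. The minimum in (5) is then at most $C/q$, and the preceding bound suffices.

Otherwise $K\le\delta_0^2p$. The inequality $K\ge\kappa$ is equivalent to $rM\le pK$. Since $m\le2M$ and $r\le p$, it follows that $r\ell\le3pK$. Thus
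$$q\ell/p\le3Kq/r.$$
If $q\le p$, the right side is $3K$. If $q>p$, then $K\ge p^{1/3}$ and $q/r\le e^{c_1K/2}$. In both cases Proposition 2 applies, and
$$R\ge c\,\frac rq\,\frac p{MK}=c\,\frac rq\sqrt{\frac p{\lambda K}}.$$

If $\kappa<K_0$, then $r=q$, because $p\ge K_0^3$. We obtain $R\ge c\sqrt{p/\lambda}$. If $\kappa\ge K_0$, we obtain
$$R\ge c\,(p/\lambda)^{2/3}\,r^{2/3}/q.$$
This is the second term of the minimum when $r=q$ and the third when $r=p$. Hence (5) holds.

**Unbiased estimators.** Set $c_0=c_1/4$. Under Assumption 1, $pq\le\exp(c_1p^{1/3}/2)$. Averaging $p$ independent runs of an unbiased estimator shows that
$$V(p,\lambda,q)\ge p\,R(p,\lambda,pq).$$
At budget $pq\ge p$, the third term is the minimum in (5). This gives (4) and completes the proof of Theorem 1.

**Integer queries.** Again average $p$ independent runs, and choose $K=K_0+2c_1^{-1}\log(pq)\le\delta_0^2p$. Now $\ell=K+\log p\le2K$, so $(pq)\ell/p\le2qK\le e^{c_1K}$. Proposition 2 at budget $pq$ gives
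$$\frac{V_{\mathbb Z}(p,\lambda,q)}p\ge\frac{cp}{mqK}.$$
Since $m\le\min\{p,2\sqrt{p\lambda}\}$ and $K\le C\log(pq)$, Theorem 2 follows. ∎

## EC.3. Proof of Lemma 1

We combine exponential tilting with a normal approximation, as in Bahadur and Ranga Rao (1960). Fix $\theta\in\Theta$ and $x\in\mathbb Z^p$, and write $b_i=b(x_i)$. Define
$$Z(x)=\prod_i(1+\theta_ib_i),\qquad Q_x(\xi)=\frac{e^{L(\xi,x)}P_\theta(\xi)}{Z(x)}.$$
Under the probability measure $Q_x$, the signs are independent, with means $(\theta_i+b_i)/(1+\theta_ib_i)\in[-\frac34,\frac34]$.

Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $L(\xi,x)$ under $Q_x$. The identity
$$\log(1+\xi_ib_i)=\tfrac12\log(1-b_i^2)+\xi_i\operatorname{artanh}b_i$$
shows that $\sigma^2(x)\asymp\sum_ib_i^2$. It also gives
$$\mu(x)=\sum_i\mu_0(b_i)+\sum_i\frac{\theta_i(1-b_i^2)\operatorname{artanh}b_i}{1+\theta_ib_i}=\sum_i\mu_0(b_i)+\sum_i\theta_ib_i+O(\sqrt K).$$
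For the last step, each summand of the second sum is $\theta_ib_i+O(|\theta_i|b_i^2)$, and $pK^{-1/2}\delta^2=\sqrt K$. Similarly, $\sum_i\theta_i^2b_i^2\le1$ implies
$$\log Z(x)=\sum_i\theta_ib_i+O(1).$$

Now take $x=X$. By (7):

- $\sum_i\mu_0(b_i)$ has mean $\tau$ and variance at most $p\delta^4\le K$.
- $\sum_i\theta_ib_i$ has mean zero and variance at most one.
- $\sum_ib_i^2$ has mean at least $cK$, has variance at most $K$, and never exceeds $K$.

For large $K_0$, Chebyshev's inequality gives a set $\Gamma_\theta$ of probability at least $1/2$ on which
$$|\mu(x)-\tau|\le C\sqrt K,\qquad|\log Z(x)|\le C,\qquad cK\le\sum_ib_i^2\le K.$$
These constants do not depend on $\delta_0$.

Fix $x\in\Gamma_\theta$. The normal law with mean $\mu(x)$ and variance $\sigma^2(x)$ assigns mass at least $c/\sqrt K$ to $\tau+[\frac13,\frac23]$. It assigns mass at most $C/\sqrt K$ to every interval of length one. Each summand of $L$ lies within $3\delta$ of its mean, so the Berry–Esseen error is at most $C\delta_0/\sqrt K$. For sufficiently small $\delta_0$, both bounds therefore hold for the law of $L$ under $Q_x$, with different constants.

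Finally, $P_\theta(E)=Z(x)\,\mathbb E_{Q_x}[e^{-L}\mathbf 1_E]$ for every event $E$. Hence
$$P_\theta\big(L-\tau\in[\tfrac13,\tfrac23]\big)\ge\frac{ce^{-\tau}}{\sqrt K},\qquad P_\theta(L\ge\tau-1)\le\frac C{\sqrt K}\sum_{k\ge-1}e^{-\tau-k}\le\frac{Ce^{-\tau}}{\sqrt K}.$$
Since $N\asymp\sqrt Ke^\tau$, the lemma follows. ∎

## References

Andriyash E, Vahdat A, Macready B (2018) Improved gradient-based optimization over discrete distributions. arXiv:1810.00116.

Arora R, Basu A, Mianjy P, Mukherjee A (2018) Understanding deep neural networks with rectified linear units. *ICLR*.

Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. *Ann. Math. Statist.* 31.

Barnes LP, Han Y, Özgür A (2020) Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21. arXiv:1902.02890.

Belovs A, Blais E (2016) A polynomial lower bound for testing monotonicity. *STOC*.

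Cong Y, Zhao M, Bai K, Carin L (2019) GO gradient for expectation-based objectives. *ICLR*.

Duchi JC, Jordan MI, Wainwright MJ, Wibisono A (2015) Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inform. Theory* 61.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glynn PW (1990) Likelihood ratio gradient estimation for stochastic systems. *Comm. ACM* 33.

He D, Wu L (2026) Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786.

Ibrahim M, Zhao H, Sennesh E, Li Z, Wu A, Yates JL, Li C, Vafaii H (2026) A hitchhiker's guide to Poisson gradient estimation. arXiv:2602.03896.

Kunes RZ, Yin M, Land M, Haviv D, Pe'er D, Tavaré S (2022) Gradient estimation for binary latent variables via gradient variance clipping. arXiv:2208.06124.

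Nazarov F (2003) On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807.

Talagrand M (1996) How much are increasing sets positively correlated? *Combinatorica* 16.

Tucker G, Mnih A, Maddison CJ, Lawson D, Sohl-Dickstein J (2017) REBAR: Low-variance, unbiased gradient estimates for discrete latent variable models. *NeurIPS*.

Zheng Y, Zheng Z, Zhu T (2020) A doubly stochastic simulator with applications in arrivals modeling and simulation. arXiv:2012.13940.
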